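# Non-unimodular cross cuts and multi-branch split cuts for mixed-integer polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross cut is derived from two split disjunctions at once. The *determinant* of the cross is the greatest common divisor of the $2\times2$ minors formed by the two split vectors. Dash, Dey and Günlük (2012) showed that unimodular crosses, those of determinant one, give the quadrilateral closure of a two-row continuous group relaxation. They left open whether other crosses strengthen this closure.

We ask which crosses are needed, and how much each determinant contributes. We prove that a cross yields only unimodular cross cuts unless one of its four corners contains an integer point. Conversely, every planar cross with an integer corner and determinant at least two is indispensable for the cross closure of some two-row relaxation. For two-row relaxations, crosses of determinant at most $d$ approximate the cross closure within a worst-case factor of $1+\Theta(1/d)$. For $t$-branch split cuts on $t$-row relaxations with $t\ge3$, no bound on the determinant gives any finite factor.

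For general mixed-integer sets, unimodular cross cuts reduce the largest violation of a cross cut of determinant $p$, when it is finite, by a factor of at least $p$. This is asymptotically tight. Finally, every cross cut and every crooked cross cut can be derived by two successive unimodular cross cuts.

## 1 Introduction

The split cuts of Cook, Kannan and Schrijver [6] use the integrality of one linear form. Li and Richard [12] introduced *$t$-branch split cuts*, which use $t$ forms together. When $t=2$ these are called *cross cuts*.

For a split cut one may assume that the coefficients of the form are coprime, because a common divisor only weakens the disjunction. The corresponding condition on $t$ forms is that their $t\times t$ minors be coprime. We call the greatest common divisor of these minors the *determinant* of the disjunction, and call the disjunction *unimodular* if its determinant is one. Branching on $t$ variables is unimodular in every lattice basis. A disjunction with a larger determinant remains valid for a finer lattice, so it uses less information about integrality. It is not clear whether such disjunctions are ever useful.

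Dash, Dey and Günlük [7] considered this distinction for the two-row continuous group relaxation of Andersen, Louveaux, Weismantel and Wolsey [1]. They proved that its unimodular cross closure is its quadrilateral closure, and that their *crooked cross cuts* give its convex hull. They also found a cross cut of determinant two that no single unimodular cross cut dominates. They expected the cross closure and the unimodular cross closure to differ, but left this open.

Dash, Günlük and Molinaro [9] later separated cross cuts from crooked cross cuts, and Dash, Günlük and Morán [10] proved that the cross and quadrilateral closures are polyhedra. Basu, Bonami, Cornuéjols and Margot [4] showed that the quadrilateral closure approximates the convex hull within a factor of $2$. Awate, Cornuéjols, Guenin and Tunçel [3] improved this to $3/2$. To our knowledge, the dependence of these cuts on the determinant has not been studied.

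Our first result identifies the crosses that are needed. Call a cross *anchored* if one of its four corners contains an integer point. For every mixed-integer set, each cut from a cross that is not anchored is a unimodular cross cut. On the other hand, for every anchored planar cross of determinant at least two, there is a two-row set whose cross closure grows when this one cross is omitted. The closures obtained by bounding the determinant therefore form a hierarchy that is strict at every level. The first level answers the question in [7].

We then measure the differences between levels. On two-row sets, the worst-case factor $\rho_d$ lost by using only determinants up to $d$ satisfies
$$1+\frac1{4d+7}\ \le\ \rho_d\ \le\ 1+\frac1{d+1}.$$
This convergence is special to two branches. For every $t\ge3$ and $p\ge2$, one $t$-branch split cut of determinant $p$ can be stronger, by an arbitrarily large factor, than all $t$-branch split cuts of smaller determinant together.

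For general mixed-integer sets, suppose that a cross cut of determinant $p$ is violated by at most $1$ on the linear relaxation. We show that it is violated by at most $1/p$ on the unimodular cross closure, and that a violation of $1/(\sqrt p+2)^2$ can occur. We also show that a second round of unimodular cross cuts gives all cross cuts and crooked cross cuts.

Section 2 contains definitions and a reduction to the plane. We classify the necessary crosses in Section 3, and compare determinants for canonical sets in Section 4. Section 5 treats general mixed-integer sets, and Section 6 lists open questions.

## 2 Preliminaries

Let $P^{LP}\subseteq\mathbb R^{n_1}\times\mathbb R^{n_2}$ be a nonempty rational polyhedron with $n_1\ge2$, and let $P=\{(x,y)\in P^{LP}:x\in\mathbb Z^{n_1}\}$. A *split set* is a set $\{x:\gamma<\pi x<\gamma+1\}$ with $\pi$ and $\gamma$ integral. Note that our split sets are open.

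We write a linear inequality as $\tau\le0$, where $\tau$ is an affine function of $(x,y)$. Its *violation set* is the convex set
$$\{x:\ \tau(x,y)>0\text{ for some }y\text{ with }(x,y)\in P^{LP}\}.$$
The inequality is a *$t$-branch split cut* from $t$ given split sets if these cover its violation set. Their *determinant* is the greatest common divisor of the $t\times t$ minors of the matrix with rows $\pi_1,\dots,\pi_t$. It is zero if the rows are dependent.

A *cross* is the union of two split sets whose vectors $\pi_1,\pi_2$ are primitive and linearly independent. Its complement consists of four polyhedra, called *atoms*. Its *corners* are the four sets
$$\{x:\pi_1x=\gamma_1+e_1,\ \pi_2x=\gamma_2+e_2\},\qquad e\in\{0,1\}^2.$$
The cross is *anchored* if some corner contains an integer point. Unimodular crosses are anchored. For fixed $\pi_1,\pi_2$ of determinant $p$, there are $p$ crosses up to integer translation, and at most four of them are anchored.

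**Remark 2.1.** *A convex set covered by two split sets of determinant $d$ lies in a cross of determinant at most $\max\{d,1\}$.*

Indeed, each nonempty split set lies in a parallel one with a primitive vector. Two parallel split sets with primitive vectors are equal or disjoint, and each of them is part of a unimodular cross.

We write $\mathcal C$ for the set of points of $P^{LP}$ that satisfy all cross cuts. We write $\mathcal C_d$ when only crosses of determinant at most $d$ are used.

A *crooked cross disjunction* [7] first branches on $\pi_1x$. It then branches on $(\pi_2-\pi_1)x$ on one side and on $\pi_2x$ on the other. We only need that its four atoms are polyhedra defined through $\pi_1x$ and $\pi_2x$, and that they cover all integer points.

A *canonical $t$-row set*, or continuous group relaxation, is a set
$$W=\Big\{(z,s)\in\mathbb Z^t\times\mathbb R^n_+:\ z=f+\sum_{j=1}^n r_js_j\Big\}$$
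with rational data and $f\notin\mathbb Z^t$. We assume that $W\neq\emptyset$, and we identify a point of its relaxation with $s$. Every valid inequality that is not valid for the relaxation can be written as $\alpha s\ge1$ with $\alpha\ge0$.

We use linear programming duality in the following form.

**Remark 2.2.** *Let $\tau,g_1,\dots,g_m$ be affine functions on a nonempty polyhedron $Q$, with $\tau$ bounded above. Suppose that $\tau\le0$ at all points of $Q$ where $g_1,\dots,g_m\le0$. Then $\tau\le\sum_i\mu_ig_i$ on $Q$ for some $\mu\ge0$.*

This also holds when there are no such points, because the bound on $\tau$ makes the dual program feasible.

### 2.1 Type 3 triangles

On $\mathbb R^2$ we use the affine functions
$$\lambda_1=1-z_2,\qquad\lambda_2=z_2-z_1,\qquad\lambda_3=z_1,$$
with indices taken modulo $3$. They sum to one, and they are the barycentric coordinates for $u_1=(0,0)$, $u_2=(0,1)$, $u_3=(1,1)$. Every permutation of them is induced by an affine unimodular map. Define three split sets and three *arms* by
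$$S_k=\{0<\lambda_k<1\},\qquad A_k=\{\lambda_k\ge1,\ 0<\lambda_{k-1}<1\}.$$
Each $S_k\cup S_{k+1}$ is a unimodular cross, and $\lambda_{k+1}<0$ on $A_k$. In particular, $z_2\le0$ on $A_1$, $0<z_2<1$ on $A_2$, and $z_2>1$ on $A_3$.

Consider an open triangle
$$T=\{h_1,h_2,h_3>0\},\qquad h_k=a_k(1-\lambda_k)+c_k\lambda_{k-1},\qquad a_k,c_k>0.\tag{1}$$
For every $k$ we have
$$T\cap\{\lambda_k\ge1\}\subseteq A_k\qquad\text{and}\qquad T\setminus A_k\subseteq S_k\cup S_{k+1}.\tag{2}$$

To see the first inclusion, let $z\in T$ satisfy $\lambda_k\ge1$. Then $h_k>0$ gives $\lambda_{k-1}>0$, and so $\lambda_{k+1}<0$. If $\lambda_{k-1}\ge1$, the same reasoning would give $\lambda_{k+1}>0$. Hence $z\in A_k$.

For the second inclusion, note that $A_{k+1}\subseteq S_k$ and $A_{k+2}\subseteq S_{k+1}$. A point whose three coordinates are all less than one lies in at least two of $S_1,S_2,S_3$. This decomposition of a triangle goes back to [11] and to the proof of Lemma 3.5 in [7].

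### 2.2 Reduction to the plane

Consider a cross cut or crooked cross cut with vectors $\pi_1,\pi_2$. Choose an integral $2\times n_1$ matrix $\Pi$ with $\Pi\mathbb Z^{n_1}=\mathbb Z^2$ such that $\pi_1,\pi_2$ are integer combinations of its rows. Put $z=\Pi x$. The disjunction is then a disjunction on $z$. The preimage of a planar cross is a cross with the same determinant, and it is anchored exactly when the planar cross is.

Let $K\subseteq\mathbb R^2$ denote the image of the violation set. We may apply affine unimodular maps to $z$.

**Lemma 2.3.** *Suppose that a cross cut or crooked cross cut is not a unimodular cross cut. Then, after an affine unimodular map, $K$ lies in a triangle $T$ of the form (1) and meets all three arms.*

*Proof.* The set $K$ is nonempty. Apply Remark 2.2 to the function $u$ on the polyhedron
$$\{(x,y,u):(x,y)\in P^{LP},\ u\le\tau(x,y),\ u\le1\}.$$
For each atom we obtain an affine function of $z$ that is nonpositive on the atom and positive on $K$. Thus $K$ lies in an open convex set without integer points, and hence in the interior of a maximal lattice-free convex set $B$ [5, 13].

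By the classification in [11], $B$ is a closed split set, a quadrilateral, or a triangle of type 1, 2 or 3. Unless it is a type 3 triangle, its interior lies in a unimodular cross (see the proof of Lemma 3.2 in [7]). So $B$ is a triangle with exactly three integer points, one in the relative interior of each side. We may take these to be $u_1,u_2,u_3$.

The side through $u_k$ is given by $\lambda_{k+1}+e_k\lambda_{k-1}\ge0$ for some $e_k>0$. The integer point with $\lambda_k=-1$ and $\lambda_{k\pm1}=1$ is not in $B$. Therefore $e_{k+1}>1$ or $e_{k-1}<1$, for each $k$. It follows that either all $e_k$ exceed one or all are less than one. Interchanging two coordinates replaces these numbers by their reciprocals, so we may assume the former. The interior of $B$ then has the form (1), with $a_k=1$ and $c_k=e_k-1$.

If $K$ missed an arm, it would lie in a unimodular cross by (2). ∎

## 3 Crosses needed for the cross closure

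In this section we prove the following classification.

**Theorem 3.1.**

*(i) For every mixed-integer set $P$, each cut from a cross that is not anchored is a unimodular cross cut.*

*(ii) Let $X\subseteq\mathbb R^2$ be an anchored cross of determinant at least two. There is a canonical two-row set with three continuous variables, and a point of its relaxation, such that this point violates a cut from $X$ and satisfies all cuts from all other crosses.*

In particular, for every $d\ge1$ there is a canonical two-row set with $\mathcal C_{d+1}\ne\mathcal C_d$.

For coprime integers $0<q<p$, define
$$X_{p,q}=S_1\cup\{0<\xi<1\},\qquad\xi=1-q\lambda_1-p\lambda_2.\tag{3}$$
This cross has determinant $p$, and $u_3$ is one of its corners.

Every anchored planar cross of determinant $p\ge2$ is unimodularly equivalent to some $X_{p,q}$. To see this, write its split sets as $\{0<g_1<1\}$ and $\{0<g_2<1\}$, where $g_1$ and $g_2$ vanish at an integer corner. Choose lattice coordinates $(\lambda_1,\lambda_2)$ centered there with $\lambda_1=g_1$. After changing the sign of $\lambda_2$ if necessary, $g_2=q\lambda_1+p\lambda_2$. Adding a multiple of $\lambda_1$ to $\lambda_2$ reduces $q$ modulo $p$.

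### 3.1 Crosses containing a triangle with a vertex in each arm

**Lemma 3.2.** *Let $\xi$ be an affine function, and let $K\subseteq S_1\cup\{0<\xi<1\}$ be convex. Let $v\in K$ satisfy $\xi(v)=-\omega<0$, and put $w=z_2(v)$. Then every point of $K$ satisfies*
$$-\frac w\omega<z_2<1+\frac{1-w}\omega.$$

*Proof.* We have $v\in S_1$, so $0<w<1$. Let $u\in K$ have $z_2(u)=1+\nu$ with $\nu\ge0$. Then $\xi(u)<1$. The segment $uv$ meets the line $z_2=1$ at a point with $\xi>0$. Hence $\nu\omega<(1-w)\xi(u)<1-w$. The lower bound is symmetric. ∎

The next lemma is the main geometric step.

**Lemma 3.3.** *Let $v_k\in A_k$ for $k=1,2,3$, and suppose that $\Delta=\operatorname{conv}\{v_1,v_2,v_3\}$ lies in a cross $X$. Then, after a cyclic shift of the indices, $X=X_{p,q}$ for some coprime $0<q<p$, and*

*(a) $z_2(v_3)<1+1/p$;*

*(b) $\lambda_3>1/2$ on $\Delta\cap\{\lambda_1=0\}$.*

*Proof.* We first show that, for every $k$,
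$$\Delta\text{ meets both lines }\lambda_k=0\text{ and }\lambda_k=1,\text{ and only at points with }0<\lambda_{k-1}<1.\tag{4}$$
By symmetry, take $k=1$. The side $v_1v_3$ meets both lines $z_2=0$ and $z_2=1$ at points with $z_1>0$. The side $v_1v_2$ meets the first line at a point with $z_1<1$. The side $v_2v_3$ meets the second at a point with $\lambda_2>0$, that is, with $z_1<1$. Since $\Delta$ contains no integer point, (4) follows.

Two vertices of $\Delta$ lie in the same split set of $X$. After a cyclic shift, these are $v_1$ and $v_3$. Write this split set as $\{0<\xi<1\}$, where
$$\xi=pz_1-i(1-z_2)-jz_2$$
with $p,i,j$ integers. Replacing $\xi$ by $1-\xi$ if necessary, assume that $p\ge0$. Applying (4) to the side $v_1v_3$ gives $p\ge1$ and $0\le i,j\le p-1$.

Let $z_2(v_3)=1+\nu$, so that $\nu>0$. As $z_1(v_3)\ge1$ and $\xi(v_3)<1$, we have
$$(j-i)\nu>p-1-j\ge0.\tag{5}$$
Thus $j>i$ and $p\ge2$. Put $w=z_2(v_2)$ and $\omega=-\xi(v_2)$. As $z_1(v_2)\le w-1$, we have
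$$\omega\ge(p+i)(1-w)+jw>\max\{1,\ p(1-w)\}.\tag{6}$$

We next show that the other split set of $X$, say $\{0<\zeta<1\}$, equals $S_1$. It contains all points of $\Delta$ with $\xi\le0$. By (6), these include $v_2$ and the midpoints of $v_2v_1$ and $v_2v_3$. Therefore
$$\zeta(v_1)>-1\qquad\text{and}\qquad\zeta(v_3)<2.\tag{7}$$

By (4), $\Delta$ meets the open segments from $(0,1)$ to $(0,0)$ and from $(0,1)$ to $(-1,0)$. On both segments $\xi\le0$, so both meet $\{0<\zeta<1\}$. Replacing $\zeta$ by $1-\zeta$ if necessary, assume that $\zeta(0,1)\ge1$. Then $\zeta(0,0)\le0$ and $\zeta(-1,0)\le0$. In other words, $\zeta=az_1+bz_2-c$ with integers satisfying
$$c\ge0,\qquad b-c\ge1,\qquad a+c\ge0.$$
If $a<0$, then $c\ge1$ and $\zeta(v_1)<-1$, contrary to (7). So $a\ge0$, and $2>\zeta(v_3)>a+b-c$. This forces $a=0$ and $b-c=1$. Now $-1<\zeta(v_1)\le-c$ gives $c=0$. Hence $\zeta=z_2$, as claimed.

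Lemma 3.2 and (6) give $\nu<(1-w)/\omega<1/p$, which is (a). Then (5) gives $j=p-1$. So $\xi$ has the form (3) with $q=i+1<p$, and $p,q$ are coprime because the split vector is primitive. Finally, a point of $X$ with $z_2=1$ has $\xi>0$, and therefore $z_1>1-1/p$. This proves (b). ∎

In particular, no unimodular cross contains a triangle with a vertex in each arm.

*Proof of Theorem 3.1(i).* Suppose that a cut from a cross is not a unimodular cross cut. By Lemmas 2.3 and 3.3, the corresponding planar cross is equivalent to some $X_{p,q}$. The cross is therefore anchored. ∎

### 3.2 Triangles contained in only one cross

Fix $X_{p,q}$. In this subsection, pairs denote points in the coordinates $(\xi,z_2)$. For rational $\omega>0$ and $0<w<1$, put
$$\sigma=\frac w\omega,\qquad\nu=\frac{1-w}\omega,\qquad V_1=(1,-\sigma),\quad V_2=(-\omega,w),\quad V_3=(1,1+\nu).\tag{8}$$
The sides $V_2V_1$ and $V_2V_3$ pass through $(0,0)$ and $(0,1)$, respectively. So the interior of the triangle $V_1V_2V_3$ lies in $X_{p,q}$. For a rational interior point $f$, let $W$ be the canonical set with $r_k=V_k-f$. Then
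$$s_1+s_2+s_3\ge1\tag{9}$$
is a cut for $W$ from $X_{p,q}$. The integer point $u_3$ lies on $V_1V_3$. It gives the point
$$\bar s=(1-\mu,\,0,\,\mu)\in W,\qquad\mu=\frac{1+\sigma}{1+\sigma+\nu}.$$

We now fix all parameters except $w$. Let $\omega=2(p+q)-1$, and choose a rational $\ell$ with $1/(1+\nu)<\ell<\mu$. Put
$$\eta=\ell(1+\nu)-1,\qquad f=(1-\eta^2,\,0),\qquad v_1=f,\quad v_2=f+\tfrac12r_2,\quad v_3=f+\ell r_3.\tag{10}$$
Note that $0<\eta<\nu<1/5$.

**Lemma 3.4.** *The only cross containing $\Delta=\operatorname{conv}\{v_1,v_2,v_3\}$ is $X_{p,q}$.*

*Proof.* The triangle $\Delta$ lies in the interior of $V_1V_2V_3$, and hence in $X_{p,q}$. From (3) we compute the following values.

| | $\lambda_1$ | $p\lambda_2$ |
|---|---|---|
| $v_1$ | $1$ | $\eta^2-q$ |
| $v_2$ | $1-w/2$ | $p+(\eta^2+qw)/2$ |
| $v_3$ | $-\eta$ | $q\eta+(1-\ell)\eta^2$ |

They show that $v_k\in A_k$ for each $k$. For $v_3$, use $0<\lambda_2(v_3)<\eta$.

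Let $X'$ be a cross containing $\Delta$, and apply Lemma 3.3. If the cyclic shift is nontrivial, then (b) says one of two things: either $\lambda_1>1/2$ on $\Delta\cap\{\lambda_2=0\}$, or $\lambda_2>1/2$ on $\Delta\cap\{\lambda_3=0\}$. The first fails because $v_1v_3$ crosses $\lambda_2=0$ at a point with $q\lambda_1=1-\xi\le\eta^2$. The second fails because $v_1v_2$ crosses $\lambda_3=0$ at a point with $\lambda_2=z_2\le w/2$.

So $X'=X_{p',q'}$ for some coprime $0<q'<p'$, and $\eta<1/p'$ by (a). Neither $v_1$ nor $v_3$ lies in $S_1$, so $q'\lambda_1+p'\lambda_2>0$ at both points. This gives
$$\frac{q-\eta^2}p<\frac{q'}{p'}<\frac{q+\eta}p.$$
Hence $|q'/p'-q/p|<\eta/p<1/(pp')$, and the two fractions are equal. Both are in lowest terms, so $X'=X_{p,q}$. ∎

*Proof of Theorem 3.1(ii).* We may assume that $X=X_{p,q}$. Take $W$ as above, and let $\alpha s\ge1$ be a cut from another cross. By Lemma 3.4, its violation set does not contain $\Delta$. Therefore
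$$\alpha_2\ge2\qquad\text{or}\qquad\ell\alpha_3\ge1.\tag{11}$$
Let
$$s^*=\frac\ell\mu\,\bar s+\Big(1-\frac\ell\mu\Big)\big(0,\tfrac12,0\big).$$
In the first case of (11), $\alpha s^*\ge1$ because $\alpha\bar s\ge1$. In the second case, $\alpha s^*\ge1$ because $s_3^*=\ell$. The coordinates of $s^*$ sum to less than one, so $s^*$ violates (9). ∎

## 4 Relative strength for canonical sets

### 4.1 Two rows

Let $\rho_d$ be the infimum of the numbers $\rho$ such that $\rho\,\mathcal C_d\subseteq\mathcal C$, in the space of the $s$ variables, for every canonical two-row set. The result of [3] gives $\rho_d\le3/2$ for all $d$.

**Theorem 4.1.** *For every $d\ge1$,*
$$1+\frac1{4d+7}\le\rho_d\le1+\frac1{d+1}.$$

The upper bound follows from an exact comparison of single cuts.

**Proposition 4.2.** *Let $\alpha s\ge1$ be a cut for a canonical two-row set from a cross of determinant $p\ge2$. Then $\alpha s\ge p/(p+1)$ is a unimodular cross cut. For each $p$, the constant $p/(p+1)$ is best possible.*

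*Proof.* Let $K$ be the violation set of $\alpha s\ge1$. The weaker inequality has violation set
$$K'=f+\frac p{p+1}(K-f)\subseteq K.$$
Suppose that $K'$ lies in no unimodular cross. By Lemma 2.3 we may assume that $K\subseteq T$. By (2) there are points $v_k\in K'\cap A_k$, and by Lemma 3.3 we may assume that the cross is $X_{p,q}$.

The points $v'_k=v_k+(v_k-f)/p$ lie in $K$ and satisfy $\lambda_k(v'_k)-1\ge(1-\lambda_k(f))/p$. Adding these inequalities gives
$$\sum_{k=1}^3\big(\lambda_k(v'_k)-1\big)\ge\frac2p.\tag{12}$$
Let $v$ be whichever of $v_2,v'_2$ has the larger value of $\lambda_2$. Then $v\in A_2$ by (2). Put $w=z_2(v)$ and $\omega=-\xi(v)$. By (3), we have $\omega>p\lambda_2(v)-1\ge1$.

The difference $z_2(v'_3)-z_2(v'_1)$ exceeds $1+1/p$. By Lemma 3.2 it is less than $1+1/\omega$. Thus $1<\omega<p$. We also have
$$\lambda_1(v'_1)-1<\frac w\omega,\qquad\lambda_2(v'_2)-1<\frac{\omega+1-p}p,\qquad\lambda_3(v'_3)-1<\frac{1-w}\omega.$$
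The first and third bounds use Lemma 3.2. For the third, note that a point of $T$ with $z_1\ge1$ has $z_1<z_2$ by (2). Together with (12), these bounds give
$$\frac2p<\frac1\omega+\frac{\omega+1-p}p.$$
This says that $(\omega-1)(\omega-p)>0$, a contradiction.

For tightness, fix $\theta$ with $p/(p+1)<\theta<1$. Use (8) with $q=1$, $\omega=p$, and $1-w<\theta(p+1)-p$. Let $f$ have $\xi=1-\varepsilon$ and $z_2=w$, and consider the three points $f+\theta r_k$.

For $\varepsilon=0$, the first and third points satisfy $\lambda_2=-\lambda_1/p$. They have $1<\lambda_1<1+1/p$ and $-1/p<\lambda_1<0$, respectively. The second has $\lambda_1=1-w$ and $p\lambda_2=\theta(p+1)-(1-w)>p$. So the three points lie in the interiors of the three arms, and this remains true for small $\varepsilon>0$.

By Lemma 3.3, no inequality $s_1+s_2+s_3\ge\theta'$ with $\theta'>\theta$ is a unimodular cross cut, whereas (9) is a cut from $X_{p,1}$. ∎

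The first part of this proof uses only that $P^{LP}$ is a translated cone. It therefore applies to cross cuts for corner relaxations with any number of rows.

*Proof of Theorem 4.1.* The upper bound follows from Proposition 4.2, applied to all $p\ge d+1$.

For the lower bound, use the set $W$ defined by (8) and (10), with $p=d+1$ and $q=1$. Put $\theta=1/(\omega+1)=1/(2p+2)$. The integer point $u_1$ now lies on $V_1V_2$, and it gives the point $\hat s=(1-\theta,\theta,0)\in W$. Let $s^*$ be the coordinatewise maximum of
$$(1-\theta)\bar s+\theta\big(0,\tfrac12,0\big)\qquad\text{and}\qquad(1-\theta)(0,0,\ell)+\theta\hat s.$$
By (11), each cut from a cross other than $X_{p,1}$ holds at one of these two points. Hence $s^*\in\mathcal C_d$.

As $w\to0$, both $\ell$ and $\mu$ tend to $1-\theta$. So $s^*$ tends to
$$\big(\theta(1-\theta),\ \theta/2,\ (1-\theta)^2\big),$$
whose coordinates sum to $1-\theta/2$. Comparison with (9) gives $\rho_d\ge(4p+4)/(4p+3)$. ∎

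### 4.2 Three or more rows

With a third branch, every step of the hierarchy can gain an unbounded factor.

**Theorem 4.3.** *Let $t\ge3$, $p\ge2$ and $\varepsilon>0$. There is a canonical $t$-row set with $t$ continuous variables, a $t$-branch split cut $\alpha s\ge1$ of determinant $p$, and a point $s^*\ge0$ such that $\alpha s^*\le\varepsilon$ and $s^*$ satisfies all $t$-branch split cuts of determinant less than $p$.*

The proof places $f$ at the apex of a very flat pyramid. This device is used in the inapproximability results of Basu et al. [4] and of Averkov, Basu and Paat [2]. We apply it to the triangle of Lemma 3.4.

*Proof.* Call a full-dimensional rational simplex in $\mathbb R^m$ *critical* if it is covered by $m$ split sets of determinant $p$, but not by any $m$ split sets of smaller determinant. Lemma 3.4 and Remark 2.1 give a critical triangle. From a critical simplex in $\mathbb R^{t-1}$ we construct both the required set and a critical simplex in $\mathbb R^t$. The theorem then follows by induction.

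Let $\Delta=\operatorname{conv}\{v_1,\dots,v_t\}\subseteq\mathbb R^{t-1}$ be critical, with a rational interior point $g$. Write $\Delta_\theta=g+\theta(\Delta-g)$. Choose an integer $R\ge2$ such that $t$ slabs of width at most one cannot cover $\Delta_R$. This is possible because the volume of $\Delta_R$ has order $R^{t-1}$, while each slab covers volume $O(R^{t-2})$.

For a rational $\delta$ with $0<\delta<1/R$, let
$$f=(g,-\delta),\qquad r_k=(v_k-g,\ \delta)\quad(k=1,\dots,t).$$
The rays span $\mathbb R^t$, so the canonical set is nonempty. The points $z$ with $\sum_ks_k=\theta$ form the set $\Delta_\theta\times\{\delta(\theta-1)\}$.

For $\theta\le1$, these points are covered by the $t-1$ split sets that cover $\Delta$, extended along the last coordinate. For $1<\theta<1+1/\delta$, they are covered by $\{0<z_t<1\}$. These $t$ split sets have determinant $p$. They give the cut
$$\sum_ks_k\ge1+1/\delta,\tag{13}$$
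and they cover the simplex $\Delta'$ formed by the points with $\theta\le R$.

Suppose that $t$ split sets of determinant less than $p$ cover $\Delta'$. There are two cases.

- One of their vectors is a nonzero multiple of the last unit vector. That split set misses the hyperplane $z_t=0$. The restrictions of the other $t-1$ split sets then cover $\Delta$ and have determinant less than $p$. This contradicts the criticality of $\Delta$.
- None of their vectors has this form. Then each nonempty split set meets the hyperplane $z_t=\delta(R-1)$ in a slab of width at most one. This contradicts the choice of $R$.

So $\Delta'$ is critical. Consequently, every cut $\beta s\ge1$ of determinant less than $p$ has $\beta_k\ge1/R$ for some $k$. The point $s^*=(R,\dots,R)$ satisfies all such cuts. Writing (13) as $\alpha s\ge1$, we have $\alpha s^*<tR\delta$. Since $R$ does not depend on $\delta$, this can be made less than $\varepsilon$. ∎

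## 5 Unimodular cross cuts for general mixed-integer sets

When $P^{LP}$ is not a cone, we measure a cut against its largest violation on $P^{LP}$.

**Theorem 5.1.** *Let $p\ge2$.*

*(i) Let $\tau\le0$ be a cut for $P$ from a cross of determinant $p$, and suppose that $\tau\le1$ on $P^{LP}$. Then $P^{LP}$ and at most two unimodular cross cuts imply $\tau\le1/p$.*

*(ii) There are a set $P\subseteq\mathbb Z^2\times\mathbb R$ and a cut as in (i) such that some point of $P^{LP}$ with $\tau=1/(\sqrt p+2)^2$ satisfies all cuts from all other crosses.*

**Theorem 5.2.** *Every cross cut or crooked cross cut for $P$ is a unimodular cross cut for a set obtained by adding at most one unimodular cross cut to $P^{LP}$.*

Both proofs use the following setting. The inequality $\tau\le0$ is not a unimodular cross cut, and $\tau$ is bounded above on $P^{LP}$. By Lemma 2.3, $K\subseteq T$. Remark 2.2 bounds $\tau$ by a multiple of each $h_k$, and this multiple is positive because $K\ne\emptyset$. After rescaling the $h_k$, we have
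$$\tau\le h_k=a_k(1-\lambda_k)+c_k\lambda_{k-1}\quad\text{on }P^{LP},\qquad k=1,2,3.\tag{14}$$

**Lemma 5.3.** *In this setting, let $0<M\le c_{k+1}$. Suppose that $\tau\le M$ at all points of $P^{LP}$ with $z\in A_k$. Then $\tau\le\kappa\lambda_k$, where $\kappa=\min\{a_{k-1},M\}$, is a cut from $S_k\cup S_{k+1}$.*

*Proof.* We have $h_{k-1}=a_{k-1}\lambda_k+(a_{k-1}+c_{k-1})\lambda_{k+1}$. Hence $\tau\le a_{k-1}\lambda_k$ whenever $\lambda_{k+1}\le0$. Consider a point of $P^{LP}$ with $z\notin S_k\cup S_{k+1}$.

- If $\lambda_k\le0$ and $\lambda_{k+1}\le0$, then $\tau\le a_{k-1}\lambda_k\le\kappa\lambda_k$.
- If $\lambda_k\le0$ and $\lambda_{k+1}\ge1$, then $\tau\le h_{k+1}\le c_{k+1}\lambda_k\le\kappa\lambda_k$.
- If $\lambda_k\ge1$, we may assume that $\tau>0$. Then $z\in A_k$ by (2), so $\lambda_{k+1}<0$. Thus $\tau\le a_{k-1}\lambda_k$ and $\tau\le M\le M\lambda_k$. ∎

### 5.1 One round of cuts

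*Proof of Theorem 5.1(i).* We may assume the setting above. By Lemma 3.3, we may also assume that the cross is $X_{p,q}$. We first show that
$$\lambda_2<1/p\quad\text{on }K\cap\{\xi>0\}.\tag{15}$$
For points with $z_2\le1$ this follows from (3). Suppose that a point of $K$ has $z_2>1$ and $\lambda_2\ge1/p$. Join it to a point of $K\cap A_2$. The segment crosses $z_2=1$ at a point with $\lambda_2\ge1/p$, and hence with $\xi\le0$. This point is not in $X_{p,q}$, a contradiction.

If $c_3\le1$, then (14) and (15) give $\tau\le\lambda_2<1/p$ whenever $z\in K\cap A_3$. The planar violation set of $\tau\le1/p$ therefore misses $A_3$. By (2), this inequality is itself a unimodular cross cut.

Now let $c_3>1$. Lemma 5.3, with $k=2$ and $M=1$, gives the first cut
$$\tau\le\kappa\lambda_2,\qquad 0<\kappa\le1.$$

For the second cut, apply Remark 2.2 to the two atoms of $X_{p,q}$ on which $\xi\le0$. We obtain $D_1,D_3\ge0$ such that, on $P^{LP}$,
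$$\tau\le D_1\xi\ \text{ when }z_2\le0,\qquad\tau\le D_3\xi\ \text{ when }z_2\ge1.$$
Choose $k\in\{1,3\}$ with $D_k$ smallest. We claim that $\tau\le D_k\xi$ is a cut from $S_k\cup S_{k+1}$.

This cross contains $S_1$, so a point outside it lies in one of the two half-planes $z_2\le0$ and $z_2\ge1$. The inequality holds in the half-plane that contains $A_k$. In the other half-plane it holds when $\xi\le0$, by the choice of $k$. It also holds there when $\xi>0$, because (2) gives $z\notin K$ and hence $\tau\le0$.

Finally, consider a point of $P^{LP}$ that satisfies both cuts and has $\tau>0$. The second cut gives $\xi>0$. The first cut and (15) then give $\tau\le\lambda_2<1/p$. ∎

*Proof of Theorem 5.1(ii).* Use (8) and (10) with $q=1$, so that $\omega=2p+1$. Let $m=\lceil\sqrt p\,\rceil$ and $D=1/(m+1)$. Define
$$\varphi(z)=\min\Big\{1,\ \ D\Big(\xi+\frac{\omega(1-z_2)}{1-w}\Big),\ \ L\Big(\xi+\frac{\omega z_2}w\Big),\ \ L(1-\xi)\Big\},$$
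where the integer $L$ is so large that the last two terms are at least one at $v_1,v_2,v_3$. Let
$$P=\{(z,\tau)\in\mathbb Z^2\times\mathbb R:\ \tau\le\varphi(z)\}.$$
The last three terms of $\varphi$ vanish on the sides of $V_1V_2V_3$ and are positive inside it. So $\tau\le0$ is a cut from $X_{p,1}$.

Consider a cut from another cross. The convex hull of the points $(v_k,\varphi(v_k))$ lies in $P^{LP}$ and projects onto $\Delta$. By Lemma 3.4, the cut holds at some point of this hull, and therefore at $(v_k,\varphi(v_k))$ for some $k$. It also holds at each $(u_j,\varphi(u_j))$. Since it is valid for $P$, it is preserved when $\tau$ decreases.

Let $\varphi_k$ be the affine function that agrees with $\varphi$ at $v_k,u_{k-1},u_{k+1}$. It suffices to find a point $z^*$ that lies in all three triangles $\operatorname{conv}\{v_k,u_{k-1},u_{k+1}\}$ and satisfies $\varphi_k(z^*)\ge1/(\sqrt p+2)^2$ for each $k$.

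We have $\varphi(u_1)=\varphi(u_3)=0$ and $\varphi(u_2)=-D(p-1)$. As $w\to0$, the barycentric coordinates of $v_1,v_2,v_3$ tend to
$$(1,-1/p,1/p),\qquad(1,1,-1),\qquad(0,0,1).$$
Since $m\le p$, the values of $\varphi$ at these points tend to $1$, $1$ and $D$. Hence
$$\varphi_1\to\lambda_1-D(p-1)(\lambda_2+\lambda_1/p),\qquad\varphi_2\to\lambda_2,\qquad\varphi_3\to D\big(\lambda_3-(p-1)\lambda_2\big).$$

Let $z^*$ have barycentric coordinates
$$\beta\Big(\frac{m+p}m,\ 1,\ m+p\Big),\qquad\beta=\frac1{p+m+p/m+2}.$$
These are positive and satisfy $\lambda_1>\lambda_2$ and $\lambda_3>\lambda_1/p$. So $z^*$ lies in the interior of all three limiting triangles. At $z^*$, the second and third limiting functions equal $\beta$. The first is at least $(1-D)\lambda_1-D(p-1)\lambda_2=\beta$. Since $\beta>1/(\sqrt p+2)^2$, any sufficiently small $w$ gives the result. ∎

### 5.2 Two rounds of cuts

*Proof of Theorem 5.2.* Assume that $\tau\le0$ is not already a unimodular cross cut, so that $K\subseteq T$.

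First suppose that $\tau$ is bounded above on $P^{LP}$. In (14), choose $k$ with $c_k\le c_{k+1}$. When $z\in A_k$, we have $\tau\le h_k\le c_k$. Lemma 5.3 with $M=c_k$ gives a unimodular cross cut $\tau\le\kappa\lambda_k$ with $\kappa>0$.

After this cut is added, every point with $\tau>0$ has $\lambda_k>0$. The new planar violation set therefore misses $A_{k-1}$. By (2), the inequality $\tau\le0$ is now a cut from $S_{k-1}\cup S_k$.

If $\tau$ is unbounded, it increases along some recession direction of $P^{LP}$. As $K$ is bounded, $z$ is constant along this direction. So $K$ is the projection of all of $P^{LP}$. Apply the preceding argument with $\tau$ replaced by the constant $1$, which gives the same set $K$. The second cross then contains the projection of the whole remaining relaxation, and every inequality is a cut from it. ∎

When $n_1=2$, every facet-defining inequality of $\operatorname{conv}(P)$ is a crooked cross cut [8]. By Theorem 5.2, each such inequality can be derived by at most two successive unimodular cross cuts.

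## 6 Concluding remarks

The closures $\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$ form a strict hierarchy that lies between the first and second unimodular cross closures. Only anchored crosses contribute to it. A separation routine can therefore discard all other crosses without losing any cut.

We have determined $\rho_d-1$ only up to a factor of four. It would be interesting to know whether the lower bound in Theorem 4.1 is exact. For $d=1$, this asks whether the quadrilateral closure always approximates the cross closure within a factor of $12/11$.

We also do not know whether Theorem 3.1(i) extends to more branches. Can every $t$-branch split cut be derived from $t$ split sets whose boundaries share an integer point? Our proof for $t=2$ relies on the classification of maximal lattice-free sets in the plane.
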